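\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Regularity and monotone bases]{On the regularity of minimizers of
weighted homogeneous quasiconvex integrals: a characterization by monotone
bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the vectorial functionals
\[
J(u,\Omega)=\int_\Omega a(x)F(\nabla u)+G(x,u,\nabla u)\,dx ,
\]
where $\Omega\subset\R^n$, $u:\Omega\to\R^m$, $n\ge3$ and $1<p<n$. The density
$F$ is quasiconvex, positively $p$-homogeneous and positive away from the
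origin, the weight $a$ is measurable and lies between two positive constants,
and $G$ is a non convex term of lower order. We prove that all local
minimizers, for all weights and all such $G$, are locally integrable to every
power if and only if, after a linear change of the unknowns, erasing the last
rows of a matrix never increases $F$. Neither differentiability nor convexity
of $F$ is assumed. If $p=2$ and $F$ is $C^{1,1}$ and uniformly rank one convex,
the same condition is equivalent to everywhere H\"older continuity. For the
energy of maps into a finite dimensional normed space, the condition says that
the space has a monotone Schauder basis.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the local minimizers
$u\in W^{1,p}_{loc}(\Omega,\R^m)$ of
\begin{equation}\label{J}
J(u,\Omega)=\int_\Omega a(x)F(\nabla u)+G(x,u,\nabla u)\,dx .
\end{equation}
Throughout, $\Omega\subset\R^n$ is open, $n\ge3$, $m\ge1$ and $1<p<n$. The
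function $a$ is a \emph{weight}, that is, a measurable function lying between
two positive constants. The rows of $\xi\in\R^{m\times n}$ are denoted by
$\xi^1,\dots,\xi^m$. We use the following hypotheses.

\begin{description}
\item[H.1.1] $F:\R^{m\times n}\to\R$ is quasiconvex, $F(t\xi)=t^pF(\xi)$ for
$t\ge0$, and $F(\xi)>0$ for $\xi\ne0$.

\item[H.1.2] $G$ is a Carath\'eodory function and there is $\sigma>n/p$ such
that, for every $\eps>0$,
\[
|G(x,s,\xi)|\le\eps|\xi|^p+b_\eps(x)(1+|s|^p)
\]
with a non negative $b_\eps\in L^\sigma_{loc}(\Omega)$.

\item[H.1.3] (Assumed only where stated.) $p=2$, $F$ has a Lipschitz gradient,
and $F(\xi)-\lambda|\xi|^2$ is rank one convex for some $\lambda>0$.
\end{description}

\begin{definition}
Let $e_1,\dots,e_m$ be a basis of $\R^m$ and let
$P_j(\sum_iy^ie_i)=\sum_{i\le j}y^ie_i$. The basis is \emph{monotone} for $F$
if $F(P_j\xi)\le F(\xi)$ for all $j$ and $\xi$. In the coordinates of the basis
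this reads
\[
F(\xi^1,\dots,\xi^j,0,\dots,0)\le F(\xi^1,\dots,\xi^m).
\]
\end{definition}

Our main result says that this condition decides regularity.

\begin{theorem}\label{main}
If H.1.1 holds, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $F$ has a monotone basis.
\item[(ii)] For every $\Omega$, every weight and every $G$ satisfying H.1.2,
every local minimizer of \eqref{J} belongs to $L^q_{loc}$ for all $q<\infty$.
\item[(iii)] For $\Omega=B_1$, $G=0$ and every weight, every local minimizer
of \eqref{J} belongs to $L^q_{loc}$ for all $q<\infty$.
\end{enumerate}
If H.1.3 holds as well, they are also equivalent to the following ones.
\begin{enumerate}
\item[(iv)] All the minimizers in (ii) are locally H\"older continuous.
\item[(v)] All the minimizers in (iii) are locally bounded.
\end{enumerate}
\end{theorem}

The name of the condition comes from the theory of Banach spaces, where a basis
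is called monotone if all the projections $P_j$ have norm one. For a finite
dimensional real normed space $X$, the energy density of Korevaar and Schoen
\cite{KS} is, up to a constant,
\[
F_X(\xi)=\int_{S^{n-1}}|\xi\nu|_X^p\,d\mathcal H^{n-1}(\nu).
\]

\begin{corollary}\label{norms}
Let $n\ge3$ and $1<p<n$. All local minimizers $u:B_1\to X$ of
$\int a(x)F_X(\nabla u)\,dx$, for all weights, belong to $L^q_{loc}$ for every
$q<\infty$ if and only if $X$ has a monotone basis. If $p=2$ and $|\cdot|_X^2$
is uniformly convex with Lipschitz gradient, then all of them are locally
H\"older continuous if and only if $X$ has a monotone basis.
\end{corollary}

Every normed plane has a monotone basis, by the Hahn--Banach theorem, while
Bohnenblust \cite{Bo} found finite dimensional spaces with none. So both cases
occur, and a monotone basis does not force the functional to decouple.

Theorem \ref{main} belongs to the search for structures that carry the scalar
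theorem of De Giorgi \cite{DG57} over to the vectorial case; see the survey
\cite{Mi}. Some structure is needed, as the examples in \cite{DG68,Fr,SY} show.
Several sufficient conditions are known. They include the radial structure of
Uhlenbeck \cite{Uh} for autonomous problems, the sign conditions of Meier
\cite{Me} for boundedness and integrability, and the splitting structure of
Cupini, Leonetti and Mascolo \cite{CLM} for polyconvex integrals. Cupini,
Focardi, Leonetti and Mascolo \cite{CFLM} obtained H\"older continuity for
densities
\[
\sum_{\alpha=1}^mF_\alpha(x,\nabla u^\alpha)+G(x,\nabla u)
\]
in which $G$ is rank one convex and grows slowly enough. Granucci \cite{Gr},
whose paper is our starting point, treated
\[
\sum_{\alpha=1}^m|\nabla u^\alpha|^p+G(x,u,\nabla u),
\]
replacing the convexity of $G$ by a H\"older condition. In \cite{CFLM,Gr} the
principal part is a sum over the components, and the proofs truncate one
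component at a time.

This raises the question of which principal parts can take the place of such a
sum. Theorem \ref{main} answers it for the class H.1.1. If regularity is to hold
for every measurable weight, then it must be possible to truncate the components
one after the other, in a suitable basis and in a suitable order. Conversely,
this is enough for integrability to every power, and under H.1.3 for H\"older
continuity. The closest necessary and sufficient condition that we know in the
literature is that of Kresin and Maz'ya \cite{KM}, which concerns the maximum
modulus principle for linear systems.

Here are three examples with $c>0$, which are checked in Section \ref{last}. The
matrix $\operatorname{adj}_2\xi$ consists of the $2\times2$ minors of $\xi$, and
$S(\xi)$ is the sum of the principal ones.
\begin{align}
&\textstyle\sum_\alpha|\xi^\alpha|^p+c\,|\operatorname{adj}_2\xi|^{p/2}
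&&(p\ge2)&&\text{has a monotone basis;}\label{ex1}\\
&\textstyle\sum_\alpha|\xi^\alpha|^p+c\,|\operatorname{tr}\xi|^{p}
&&(m=n)&&\text{has none;}\label{ex2}\\
&|\xi|^p+c\,|S(\xi)|^{p/2}&&(m=n,\ p>2)&&\text{has none.}\label{ex3}
\end{align}

Theorem \ref{main} follows from three results. The first two concern the more
general functional
\begin{equation}\label{Jf}
\int_\Omega f(x,\nabla u)+G(x,u,\nabla u)\,dx,
\end{equation}
where $f$ is a Carath\'eodory function. The hypotheses below are meant for
almost every $x$ and all $\xi,\eta$, with constants $\lambda,L>0$.

\begin{description}
\item[H.2.1] $f(x,0)=0$, $f(x,\xi)\ge\lambda|\xi|^p$ and
\[
|f(x,\xi)-f(x,\eta)|\le L(|\xi|+|\eta|)^{p-1}|\xi-\eta|.
\]

\item[H.2.2] $f(x,\xi^1,\dots,\xi^{j-1},t\xi^j,0,\dots,0)\le f(x,\xi)$ for
$1\le j\le m$ and $0\le t\le1$.

\item[H.2.3] $p=2$, $f(x,\cdot)$ has an $L$-Lipschitz gradient, and
$f(x,\xi)-\lambda|\xi|^2$ is rank one convex in $\xi$.
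\end{description}

\begin{theorem}\label{integr}
If H.1.2, H.2.1 and H.2.2 hold, every local minimizer of \eqref{Jf} belongs to
$L^q_{loc}(\Omega,\R^m)$ for all $q<\infty$.
\end{theorem}

\begin{theorem}\label{holder}
If H.1.2, H.2.1, H.2.2 and H.2.3 hold, every local minimizer of \eqref{Jf} is
locally H\"older continuous.
\end{theorem}

\begin{theorem}\label{sing}
Suppose that $F$ satisfies H.1.1 and has no monotone basis. Then there are a
weight $a$ on $B_1$ taking finitely many values, an exponent $q<\infty$, and a
map $u\in W^{1,p}(B_1,\R^m)$ which minimizes $\int_{B_1}aF(\nabla u)\,dx$ for its
boundary values and is not in $L^q$ in any neighbourhood of the origin.
\end{theorem}

Theorem \ref{integr} uses no convexity of any kind. Theorem \ref{sing} is the
main part of the work. There is no Euler equation and minimizers need not be
unique, so we do not look for an explicit example. We connect pieces of the
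material $F$ by perfect conductors and prove an alternative for the resulting
networks. Either they preserve a hyperplane of $\R^m$, and then a linear
projection onto it does not increase $F$; or one can build a network that
doubles a certain finite configuration of values. Copies of this network, nested
at the origin, give the singular minimizer.

Several ideas in this proof have precedents. Camar-Eddine and Seppecher
\cite{CS} realized discrete interactions by composites of high contrast.
Lindenstrauss \cite{Li} turned nonlinear retractions into linear projections by
averaging. Moitra \cite{Mo} obtained random retractions of graphs from the
minimax principle. Our hulls are akin to the optimal sets of Beauzamy and Maurey
\cite{BM}. Comparison with a truncation in the target is the usual route to
vectorial maximum principles; see \cite{LS}. The recent singular solutions of
scalar equations in \cite{AAKT,Gu} are of a different nature, since there
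uniform ellipticity fails.

We point out the limits of our results. Without H.1.3 we do not claim that a
monotone basis gives boundedness or continuity. In particular, for $p\ne2$,
Theorem \ref{main} does not contain the H\"older continuity proved in
\cite{CFLM,Gr} for split principal parts. The ratio $\sup a/\inf a$ in Theorem
\ref{sing} depends on $F$ and is not estimated. The case $n=2$ is not treated.

\section{Preliminary results}

A map $u\in W^{1,p}_{loc}(\Omega,\R^m)$ is a local minimizer if, on every open
set $\Omega'\Subset\Omega$, it minimizes the functional in
$u+W^{1,p}_0(\Omega',\R^m)$. The letters $c$ and $C$ denote positive constants
that may change from line to line.

\subsection{Lemmata}

\begin{lemma}\label{iter}
Let $Z$ be bounded and non negative on $[r,R]$, let $A,B\ge0$ and
$0\le\vartheta<1$. If $Z(t)\le\vartheta Z(s)+A(s-t)^{-p}+B$ for
$r\le t<s\le R$, then $Z(r)\le C(\vartheta,p)\,(A(R-r)^{-p}+B)$.
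\end{lemma}

\begin{lemma}\label{camp}
Given $A>0$ and $0<d'<d$, there are $\eps_*,C>0$ with the following property. If
$\Phi$ is non negative and non decreasing, $B\ge0$, and
\[
\Phi(r)\le A\big[(r/R)^d+\eps_*\big]\Phi(R)+BR^{d'}
\qquad\text{for }0<r\le R\le R_0,
\]
then $\Phi(r)\le Cr^{d'}(R_0^{-d'}\Phi(R_0)+B)$ for $r\le R_0$.
\end{lemma}

See \cite[Lemma 6.1]{Giu} and \cite[Chapter III, Lemma 2.1]{Gia}. We also use
the Markov--Kakutani theorem: commuting continuous affine maps of a non empty
compact convex subset of a locally convex Hausdorff space into itself have a
common fixed point.

\subsection{Quasiconvex and rank one convex functions}

A continuous function $F$ is quasiconvex if
\begin{equation}\label{qc}
|D|\,F(\xi)\le\int_DF(\xi+\nabla\varphi)\,dx
\end{equation}
for all bounded open sets $D$, all $\xi$ and all
$\varphi\in C_c^\infty(D,\R^m)$. Let $F$ satisfy H.1.1. We use the following
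standard facts; see \cite{AF,Da}.

The function $F$ is rank one convex, so $F(\eta+w\otimes\zeta)$ is convex
separately in $w\in\R^m$ and in $\zeta\in\R^n$. It is locally Lipschitz, so by
homogeneity
\begin{equation}\label{lip}
c|\xi|^p\le F(\xi)\le C|\xi|^p,\qquad
|F(\xi)-F(\eta)|\le C(|\xi|+|\eta|)^{p-1}|\xi-\eta| .
\end{equation}
Inequality \eqref{qc} extends to $\varphi\in W_0^{1,p}$. For every weight $a$,
the integral $\int_DaF(\nabla u)\,dx$ is sequentially weakly lower
semicontinuous on $W^{1,p}(D,\R^m)$.

\subsection{The scalar decay estimate}

De Giorgi's theorem and the Caccioppoli inequality give the following statement;
see \cite[Chapter 7]{Giu}.

\begin{theorem}\label{dg}
Let $h\in W^{1,2}(B_R)$ and let $Z$ be a weakly divergence free field with
$Z\cdot\nabla h\ge\lambda|\nabla h|^2$ and $|Z|\le L|\nabla h|$. There are $C$
and $\alpha_0\in(0,1)$, depending only on $n$ and $L/\lambda$, such that
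\[
\int_{B_r}|\nabla h|^2\,dx\le C(r/R)^{n-2+2\alpha_0}\int_{B_R}|\nabla h|^2\,dx
\qquad(0<r\le R).
\]
\end{theorem}

\section{The proof of Theorem \ref{integr}}

Fix $q>0$, $j\in\{1,\dots,m\}$ and $\delta\in(0,1)$. We first construct a map
$T:\R^m\to\R^m$ that switches the components off in the order allowed by H.2.2.
Put
\[
c_i=m+1-i,\qquad \ell_j=1,\qquad \ell_{i+1}=\delta\ell_i^{q+1}\quad(j\le i<m).
\]
Let $\tau_c(t)=\max\{-c,\min\{t,c\}\}$ and $\chi(t)=\min\{1,(1-t)_+\}$. Define
\[
T^i(y)=
\begin{cases}
y^i-\big(1-\chi(|y^j|-c_i)\big)\tau_\delta(y^i)&\text{if }i<j,\\[3pt]
\tau_{c_i\ell_i}(y^i)\prod_{l=j}^{i-1}\chi\big(|y^l|/\ell_l-c_i\big)
&\text{if }i\ge j.
\end{cases}
\]
Then $|T^i(y)|\le|y^i|$, and $T(y)=y$ if $\max_i|y^i|\le\ell_m$. The map $T$ is
$C^1$ outside finitely many hyperplanes, none of which passes through the origin.
The diagonal entries $d_i$ of $DT$ lie in $[0,1]$. Since
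$\ell_i/\ell_l\le\delta\ell_l^q$ for $i>l\ge j$, each of the other entries is
bounded in modulus by
\[
m\delta\sum_{l\ge j}\ell_l^q\,\one_{\{|y^l|>\ell_l\}} .
\]
In particular $|DT|\le C(m)$.

Suppose that $|y^i|<\delta$ for all $i<j$. We claim that $d_i<1$ implies
$d_{i+1}=0$. If $i<j$, then $d_i<1$ gives $|y^j|>c_i=c_{i+1}+1$. If $i\ge j$, it
gives $|y^l|/\ell_l>c_{i+1}+1$ for some $l$ with $j\le l\le i$. In both cases
$d_{i+1}=0$. Thus the diagonal of $DT(y)$ has the form
$(1,\dots,1,t,0,\dots,0)$. If moreover $|y^j|>m+1$, then $DT(y)=0$.

By H.2.1 and H.2.2 we conclude that, for all $y$ outside the exceptional
hyperplanes,
\begin{equation}\label{omega}
f(x,DT(y)\xi)-f(x,\xi)\le\omega(y)|\xi|^p,
\end{equation}
where, with $C$ independent of $\delta$,
\[
\omega(y)=-\lambda\one_{\{|y^j|>m+1\}}+C\sum_{i<j}\one_{\{|y^i|>\delta\}}
+C\delta\sum_{l\ge j}\ell_l^q\,\one_{\{|y^l|>\ell_l\}} .
\]

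Take concentric balls $B_t\subset B_s\Subset\Omega$ and a cut-off function
$\eta\in C_c^\infty(B_s)$ with $0\le\eta\le1$, $\eta=1$ on $B_t$ and
$|\nabla\eta|\le2/(s-t)$. For $\mu>0$ let
\[
v=u+\eta\,\big(\mu T(u/\mu)-u\big),\qquad
A_\mu=B_s\cap\{\max_i|u^i|>\ell_m\mu\}.
\]
For all but countably many $\mu$, the map $u/\mu$ avoids the exceptional
hyperplanes almost everywhere, so $\nabla v=DT(u/\mu)\nabla u$ in $B_t$. Outside
$A_\mu$ we have $v=u$ and $\nabla v=\nabla u$ almost everywhere. Also $|v|\le|u|$
and $|\nabla v|\le C(|\nabla u|+|u|/(s-t))$. Minimality, \eqref{omega} and H.1.2
give, for $\eps\le1$,
\begin{align*}
-\int_{B_t}\omega(u/\mu)|\nabla u|^p\,dx
&\le C\int_{A_\mu\setminus B_t}|\nabla u|^p\,dx
+C\eps\int_{A_\mu}|\nabla u|^p\,dx\\
&\quad+C\int_{A_\mu}\big((s-t)^{-p}+b_\eps\big)(1+|u|^p)\,dx .
\end{align*}

We choose $\eps=\delta\ell_m^q$, multiply by $q\mu^{q-1}$ and integrate over
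$0<\mu<k$. Set
\[
w_i=\min\{|u^i|,k\}^q,\quad w=\sum_iw_i,\quad
I_i(t)=\int_{B_t}w_i|\nabla u|^p\,dx,\quad I=\sum_iI_i .
\]
The integral
$\int_0^k\one_{\{|u^i|>\ell\mu\}}q\mu^{q-1}d\mu=\min\{|u^i|/\ell,k\}^q$ is at
most $\ell^{-q}w_i$ if $\ell\le1$, and at least $\ell^{-q}w_i$ if $\ell\ge1$.
Hence
\begin{equation}\label{Ij}
I_j(t)\le C\delta I(s)+C_\delta\sum_{i<j}I_i(t)+C_\delta\mathcal R_{b_\eps},
\end{equation}
where $C$ does not depend on $\delta$, no constant depends on $k,s,t$, and
\[
\mathcal R_b=I(s)-I(t)+\int_{B_s}\big((s-t)^{-p}+b\big)(1+|u|^p)\,w\,dx .
\]

It follows by induction on $j$ that for every $\vartheta>0$ there are $C$ and
$b\in L^\sigma_{loc}$ such that
\[
I_j(t)\le\vartheta I(s)+C\mathcal R_b .
\]
Indeed, we first choose $\delta$ in \eqref{Ij} with $C\delta\le\vartheta/2$, and
then apply the inductive hypothesis to each $i<j$ with
$\vartheta/(2mC_\delta)$ in place of $\vartheta$.

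Taking $\vartheta=1/(2m)$ and summing over $j$, we get
$I(t)\le\frac12I(s)+C\mathcal R_b$. We move the term $-CI(t)$ to the left and
divide by $1+C$. Lemma \ref{iter} then gives, for $B_r\subset B_R\Subset\Omega$,
\begin{equation}\label{cacc}
\int_{B_r}w|\nabla u|^p\,dx
\le C\int_{B_R}\big((R-r)^{-p}+b\big)(1+|u|^p)\,w\,dx .
\end{equation}
Let $\sigma'$ be the conjugate exponent of $\sigma$. If
$u\in L^{(p+q)\sigma'}_{loc}$, the right side of \eqref{cacc} stays bounded as
$k\to\infty$. Then $|u|^{1+q/p}\in W^{1,p}_{loc}$, and so
$u\in L_{loc}^{(p+q)n/(n-p)}$. We know that $u\in L_{loc}^{pn/(n-p)}$, and
$\sigma'<n/(n-p)$. Each application therefore multiplies the exponent of
integrability by a fixed number greater than one. \qed

\section{The proof of Theorem \ref{holder}}

Fix $\Omega'\Subset\Omega$, a ball $B_R\subset\Omega'$ and an index $j$. Put
$\Phi_i(r)=\int_{B_r}|\nabla u^i|^2dx$ and
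\begin{align*}
\phi(x,\zeta)&=f(x,\nabla u^1,\dots,\nabla u^{j-1},\zeta,\nabla u^{j+1},\dots,
\nabla u^m),\\
\phi_0(x,\zeta)&=f(x,\nabla u^1,\dots,\nabla u^{j-1},\zeta,0,\dots,0).
\end{align*}
Both functions are uniformly convex in $\zeta$. By H.2.2, $\phi_0$ is minimal at
$\zeta=0$. Hence
\[
D_\zeta\phi_0\cdot\zeta\ge2\lambda|\zeta|^2,\qquad|D_\zeta\phi_0|\le L|\zeta|,
\qquad|D_\zeta\phi-D_\zeta\phi_0|\le L\sum_{i>j}|\nabla u^i| .
\]
Let $h$ minimize $\int_{B_R}\phi_0(x,\nabla h)\,dx$ in $u^j+W_0^{1,2}(B_R)$, and
let $\psi=u^j-h$. Theorem \ref{dg} applies to $h$. Testing its Euler equation
with $\psi$ gives $\int_{B_R}|\nabla h|^2dx\le C\Phi_j(R)$. The same equation and
the uniform convexity of $\phi$ give
\[
\int_{B_R}\phi(x,\nabla u^j)-\phi(x,\nabla h)\,dx
\ge\frac\lambda2\int_{B_R}|\nabla\psi|^2dx-C\sum_{i>j}\Phi_i(R).
\]
We compare $u$ with the map obtained by replacing $u^j$ with $h$. By H.1.2, the
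left side above is at most
\[
C\eps\sum_i\Phi_i(R)+C\int_{B_R}b_\eps(1+|u|^2)\,dx+C\int_{B_R}b_\eps\psi^2dx .
\]
The last integral is at most
$C\|b_\eps\|_{L^{n/2}(B_R)}\int|\nabla\psi|^2dx$, so it is absorbed when
$R\le R_0(\eps,\Omega')$. Fix $0<\beta<\min\{\alpha_0,1-n/(2\sigma)\}$. By Theorem
\ref{integr}, the middle integral is at most $C_\eps R^{n-2+2\beta}$. Therefore,
for $r\le R\le R_0$,
\[
\Phi_j(r)\le C\Big(\frac rR\Big)^{n-2+2\alpha_0}\Phi_j(R)+C\sum_{i>j}\Phi_i(R)
+C\eps\sum_i\Phi_i(R)+C_\eps R^{n-2+2\beta}.
\]
For $\kappa\ge2$, the sum $\Phi=\sum_j\kappa^j\Phi_j$ thus satisfies
\[
\Phi(r)\le C\big[(r/R)^{n-2+2\alpha_0}+\kappa^{-1}+\eps\kappa^m\big]\Phi(R)
+C_{\eps,\kappa}R^{n-2+2\beta},
\]
with $C$ independent of $\kappa$ and $\eps$. We choose $\kappa$ large and then
$\eps$ small. Lemma \ref{camp} gives $\Phi(r)\le Cr^{n-2+2\beta}$, locally
uniformly in the centre. By Morrey's theorem $u\in C^{0,\beta}_{loc}$. \qed

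\section{The proof of Theorem \ref{sing}}

In this section $F$ satisfies H.1.1 and, until the last subsection, $m\ge2$.

\subsection{Blocks}

A \emph{block} is an open rectangular box $Q\subset\R^n$, of any orientation,
together with open balls $D_1,\dots,D_k$, $k\ge2$, called \emph{electrodes}. The
closures of the electrodes are pairwise disjoint. Each is centred on a face of
$Q$ and meets no other face. The energy of the block is
\[
E(y_1,\dots,y_k)=\min\Big\{\int_QF(\nabla v)\,dx:\ v\in W^{1,p}(Q,\R^m),\
v=y_i\text{ on }D_i\cap Q\Big\}.
\]
It is positively $p$-homogeneous and invariant under a common translation of the
$y_i$. By \eqref{lip} and the Poincar\'e inequality, it is continuous and
comparable to $\max_{i,l}|y_i-y_l|^p$.

Translating the block leaves $E$ unchanged, and dilating it multiplies $E$ by a
positive constant. The block obtained through $x\mapsto-x$ has energy $E(-y)$,
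because the gradient of $-v(-x)$ is $(\nabla v)(-x)$.

The density $F$ can be recovered from the blocks.

\begin{lemma}\label{slab}
Let $\zeta\in\R^n\setminus\{0\}$. For every large integer $h$ there is a block,
with box $Q_h$, energy $E_h$ and electrodes centred at points $x_i^h$, such that
$\zeta\cdot x_i^h\in\{0,1\}$ for all $i$, and
\[
\Big|\,|Q_h|^{-1}E_h\big((\xi x_i^h)_i\big)-F(\xi)\Big|\le\frac{C|\xi|^p}{\log h}
\qquad\text{for all }\xi .
\]
\end{lemma}

\begin{proof}
After a dilation and a choice of orthonormal coordinates, we may assume that
$\zeta\cdot x=x_n$. We may also assume $|\xi|=1$. Let
$Q=(0,h)^{n-1}\times(0,1)$. Divide its two horizontal faces into cubes of side
$1/h$, and put an electrode of radius $1/(8h)$ at the centre of each cube. There
is a map $\iota:Q\to\R^n$, with Lipschitz constant independent of $h$, which
equals $x_i^h$ on the $i$-th electrode and equals $x$ outside the doubled
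electrodes. The competitor $\xi\iota$ gives $E_h\le(F(\xi)+C/h)|Q|$.

Now let $v$ be a minimizer and $\varphi=v-\xi\iota$. Then
$\int_Q|\nabla\varphi|^pdx\le C|Q|$, and $\varphi$ vanishes on the electrodes. By
the trace and Poincar\'e inequalities on cubes of side $1/h$, the integral of
$|\varphi|^p$ over the horizontal faces is at most $Ch^{1-p}|Q|$. With
$d(x)=\min\{x_n,1-x_n\}$, Hardy's inequality on vertical segments gives
\[
\int_{\{d>1/h\}}|\varphi|^pd^{-p}\,dx\le C|Q| .
\]
Write $x=(x',x_n)$ and put
$\varrho(x)=\min\{h\,d(x),\operatorname{dist}(x',\partial(0,h)^{n-1})\}$. For some
power of two $s\in[1,\sqrt h]$ we have
\[
\int_{\{s<\varrho<2s\}}|\nabla\varphi|^p+|\varphi|^pd^{-p}\,dx
\le\frac{C|Q|}{\log h}.
\]
The function $\eta=\min\{1,(\varrho/s-1)_+\}$ vanishes near $\partial Q$ and
satisfies $|\nabla\eta|\le2/d$. Moreover $|\{\varrho<2s\}|\le Ch^{-1/2}|Q|$, and
$\xi+\nabla(\eta\varphi)=\nabla v$ on $\{\varrho>2s\}$. By \eqref{qc},
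\[
|Q|F(\xi)\le\int_QF(\xi+\nabla(\eta\varphi))\,dx
\le\int_QF(\nabla v)\,dx+\frac{C|Q|}{\log h}.\qedhere
\]
\end{proof}

Fix a unit vector $\zeta_0\in\R^n$. By rank one convexity, the formula
\[
\|y\|^p=F(y\otimes\zeta_0)+F(-y\otimes\zeta_0)
\]
defines a norm on $\R^m$. We call the function $\|y_1-y_2\|^p$ a \emph{link}. In
the block of Lemma \ref{slab} for $\zeta_0$, give the value $y_1$ to all the
electrodes of one face and $y_2$ to those of the other. Add a second copy with
the values exchanged. This shows that
\begin{equation}\label{link}
\begin{gathered}
\text{a link is a positive combination of two block energies,}\\
\text{up to an error of at most }C|y_1-y_2|^p/\log h .
\end{gathered}
\end{equation}

\subsection{Networks and hulls}

A \emph{network} consists of a finite set of nodes, some of which (at least one)
are called \emph{inputs}, and an energy
\[
\cE(z)=\sum_lt_l\,E_l(z_{\nu(l,1)},\dots,z_{\nu(l,k_l)}).
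\]
Here $z=(z_\nu)$ assigns a vector of $\R^m$ to each node, the sum is finite,
$t_l\ge0$, and each $E_l$ is a block energy or a link. We require every node that
is not an input to be joined to an input by a chain of terms with $t_l>0$.

A \emph{switched network} has an energy of the form
\[
\cE=\min_{\gamma\in\Gamma}\,(c_\gamma+\cE_\gamma),
\]
where $\Gamma$ is finite, $c_\gamma\ge0$, and the $\cE_\gamma$ are networks with
the same nodes and inputs. Every network is a switched network. An
\emph{equilibrium with input $y$} is a minimizer of $\cE$ among the $z$ that take
the values $y$ at the inputs. The chain condition gives
\begin{equation}\label{coer}
c|z|^p-C|y|^p\le\cE(z)\le C(1+|z|^p),
\end{equation}
so the equilibria with input $y$ form a non empty compact set.

\begin{lemma}\label{stab}
Let $y^h\to y$.
\begin{enumerate}
\item[(a)] Let $\cE$ be a switched network and suppose that
$|\cE^h(z)-\cE(z)|\le o(1)(1+|z|^p)$, uniformly in $z$. If $z^h$ minimizes
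$\cE^h$ with input $y^h$, up to an error $o(1)$, then $(z^h)$ is bounded and its
limit points are equilibria of $\cE$ with input $y$.
\item[(b)] Let $\cE'$ be a network and let $\cE''$ be a switched network whose
inputs are nodes of $\cE'$ and whose other nodes are new. Give
$\cE'+\tau_h\cE''$ the inputs of $\cE'$, and let $\tau_h\to0^+$. Then equilibria
$z^h$ of $\cE'+\tau_h\cE''$ with input $y^h$ are bounded, and every limit point
restricts to an equilibrium of $\cE'$ and to an equilibrium of $\cE''$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{coer} and the continuity of $\cE$. In (b), since
$\cE''\ge0$, the restriction of $z^h$ to the nodes of $\cE'$ minimizes $\cE'$ up
to $O(\tau_h)$. Its restriction to the nodes of $\cE''$ is an equilibrium of
$\cE''$. Apply (a) first to $\cE'$ and then, along subsequences, to $\cE''$.
\end{proof}

\begin{definition}
The \emph{hull} $\widehat Y$ of a set $Y\subset\R^m$ consists of the points $w$
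with the following property. For every $\eps>0$ there are a network (not
switched), an input with values in $Y$, and a node $\nu$, such that
$\|z_\nu-w\|<\eps$ for \emph{every} equilibrium $z$.
\end{definition}

The hull is closed, contains $Y$ and increases with $Y$. By the symmetries of
the blocks, it commutes with the maps $y\mapsto y_0+ty$ for all real $t\ne0$.
Moreover,
\begin{equation}\label{idem}
Z\subset\widehat Y\quad\Longrightarrow\quad\widehat Z\subset\widehat Y .
\end{equation}
Indeed, let $\cE''$ produce $w\in\widehat Z$ within $\eps$ from the input values
$w_1,\dots,w_k\in Z$. By Lemma \ref{stab}(a), it does so for all input values
within some $\eps'>0$ of these. Let $\cE'$ be a disjoint union of networks, with
input values in $Y$, that produce $w_1,\dots,w_k$ within $\eps'$. By Lemma
\ref{stab}(b), the network $\cE'+\tau\cE''$ produces $w$ within $\eps$ when
$\tau$ is small.

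\begin{definition}
A linear hyperplane $V\subset\R^m$ is \emph{invariant} if every network with
input values in $V$ has \emph{at least one} equilibrium with all its values in
$V$.
\end{definition}

\subsection{Invariant hyperplanes give projections}

\begin{proposition}\label{proj}
If $V$ is invariant, there is a linear projection $P$ of $\R^m$ onto $V$ such
that $F(P\xi)\le F(\xi)$ for all $\xi$.
\end{proposition}

\begin{proof}
Fix $e\notin V$. Every matrix can be written as $\eta+e\otimes\zeta$, where the
columns of $\eta$ lie in $V$. It is enough to find $\bar w\in V$ such that
\begin{equation}\label{goal}
F(\eta+\bar w\otimes\zeta)\le F(\eta+e\otimes\zeta)
\end{equation}
for a countable dense family of pairs $(\eta,\zeta)$ with $\zeta\ne0$. We can
then put $Pe=\bar w$.

Choose a basis $v_1,\dots,v_{m-1}$ of $V$ consisting of extreme points of the
unit ball of $(V,\|\cdot\|)$. Let $\mathbb K$ be a countable additive subgroup of
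$\R$ so large that $\Lambda=\sum_j\mathbb Kv_j$ contains all the points
$\eta x_i^h$. Here $(\eta,\zeta)$ runs through our family and the $x_i^h$ are
given by Lemma \ref{slab} for $\zeta$.

A function $w\in V^\Lambda$ defines a map $r_w:\Lambda\cup(\Lambda+e)\to V$ by
\[
r_w(v)=v,\qquad r_w(v+e)=v+w(v)\qquad(v\in\Lambda).
\]
A \emph{test} is a function on $V^\Lambda$ of the form
\[
\Delta(w)=E(r_wy_1,\dots,r_wy_k)-E(y_1,\dots,y_k),
\]
where $E$ is a block energy or a link and $y_i\in\Lambda\cup(\Lambda+e)$. Tests
are continuous for the product topology and bounded below.

\emph{Step 1. There is a probability measure on $V^\Lambda$ for which every test
has non positive mean.} Take finitely many tests $\Delta_1,\dots,\Delta_M$. We
enlarge the list so that, for each point $v+e$ that occurs, it contains the link
between $v$ and $v+e$. Positive coefficients $t_l$ then define a network whose
nodes are the points that occur. Its inputs are the points of $\Lambda$, each with
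itself as value. The energy of a $V$-valued equilibrium is at most that of the
configuration in which every node has itself as value. So invariance gives
\begin{equation}\label{mm}
\inf_w\sum_lt_l\Delta_l(w)\le0\qquad\text{whenever all }t_l>0 .
\end{equation}

Let $0<\eps\le1$. The convex hull of the vectors $(\Delta_l(w))_l$ must meet
$(-\infty,\eps)^M$. Otherwise separation gives $t_l\ge0$ with $\sum t_l=1$ and
$\sum t_l\Delta_l\ge\eps$ everywhere. Since tests are bounded below, a small
increase of all the $t_l$ then contradicts \eqref{mm}.

Thus there is a finitely supported probability measure with
$\mathbb E\Delta_l\le\eps$ for all $l$, where $\mathbb E$ denotes the mean. We may
set $w(v)=0$ whenever $v+e$ does not occur. Then
\[
\mathbb E\|w(v)\|^p\le\|e\|^p+1\qquad\text{for all }v\in\Lambda .
\]
By Prokhorov's theorem, the probability measures satisfying these bounds form a
weakly compact set. Each condition $\mathbb E\Delta\le\eps$ is weakly closed. The
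finite intersection property completes Step 1.

\emph{Step 2. The function $w$ can be taken almost surely constant.} The measures
found in Step 1 form a compact convex set. Since the energies are translation
invariant, this set is preserved by the commuting shifts $w\mapsto w(\cdot+v)$,
$v\in\Lambda$. By the Markov--Kakutani theorem it contains a shift invariant
measure, which we now fix.

For $v\in\Lambda$ and $t\in\mathbb K\setminus\{0\}$ put
\[
Z=v_j+t^{-1}\big(w(v+tv_j)-w(v)\big)\in V .
\]
Shift invariance gives $\mathbb EZ=v_j$. The link between $v+e$ and $v+tv_j+e$
gives $\mathbb E\|Z\|^p\le1$. Hence
\[
1\le\mathbb E\|Z\|\le(\mathbb E\|Z\|^p)^{1/p}\le1 .
\]
As $p>1$, we have $\|Z\|=1$ almost surely. As $v_j$ is an extreme point, $Z=v_j$
almost surely. Since $\Lambda$ is countable, $w$ is almost surely a constant
function. We call its random value $W$.

\emph{Step 3.} Use the test given by $E_h$ and the points
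$y_i=(\eta+e\otimes\zeta)x_i^h$. Since $\zeta\cdot x_i^h\in\{0,1\}$, these points
lie in $\Lambda\cup(\Lambda+e)$, and $r_wy_i=(\eta+W\otimes\zeta)x_i^h$. Divide by
$|Q_h|$ and let $h\to\infty$. As $\mathbb E\|W\|^p<\infty$, Lemma \ref{slab} gives
\[
\mathbb E\,F(\eta+W\otimes\zeta)\le F(\eta+e\otimes\zeta).
\]
Rank one convexity and Jensen's inequality give \eqref{goal} with
$\bar w=\mathbb EW$.
\end{proof}

\subsection{A network that doubles its input}

In this subsection and the next we assume that \emph{no hyperplane is
invariant}.

\begin{lemma}\label{escape}
For every linear functional $\ell\ne0$ on $\R^m$ there are a compact set $Y$ and
a point $w\in\widehat Y$ with $\ell(w)>\max_Y\ell$.
\end{lemma}

\begin{proof}
Normalize $\ell$ to have dual norm one, and let $V=\ker\ell$. There is a network
$\cE$, with input values in $V$, that has no $V$-valued equilibrium. By
compactness there are $0<\delta<r$ such that all its equilibria satisfy
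\[
\max_\nu|\ell(z_\nu)|\ge2\delta,\qquad\max_\nu\|z_\nu\|<r .
\]
Let $Y=\{y:\ell(y)\in\{0,\delta\},\ \|y\|\le5r\}$. It contains the input values.

We first show that a point of the ball $\{\|w\|\le r\}$ is determined by its
distances from the points of $Y$. Let $w,w'$ in this ball have the same
distances. Minimizing over each of the two parts of $Y$ gives
$|\ell(w)|=|\ell(w')|$ and $|\ell(w)-\delta|=|\ell(w')-\delta|$. So $d=w'-w\in V$.
For integers $k\ge1$ with $\|kd\|\le5r$ we then have
\[
\|w-kd\|=\|w'-kd\|=\|w-(k-1)d\|,
\]
and hence $\|w-kd\|=\|w\|\le r$. If $d\ne0$ we can choose $k$ with
$3r\le\|kd\|\le5r$, a contradiction.

Let $\eps>0$. By compactness there is a finite set $Y'\subset Y$ such that two
points of the ball with the same distances from the points of $Y'$ are less than
$\eps$ apart. Add the points of $Y'$ as new inputs and consider
\[
\cE_t(z)=\cE(z)+\sum_\nu\sum_{y\in Y'}t_{\nu y}\|z_\nu-y\|^p,\qquad t_{\nu y}>0 .
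\]
The minimum of $\cE_t$ is a concave function of $t$, so it is differentiable at
some arbitrarily small $t$. At such a point its partial derivatives equal
$\|z_\nu-y\|^p$ for every equilibrium $z$ of $\cE_t$. These distances are
therefore the same for all equilibria. By Lemma \ref{stab}(a), for small $t$ the
equilibria of $\cE_t$ have their values in the ball and are close to equilibria
of $\cE$. Hence all of them are within $2\eps$, at each node, of a single
equilibrium $z^\eps$ of $\cE$.

A limit point $z$ of $z^\eps$ as $\eps\to0$ is an equilibrium of $\cE$ with all
its values in $\widehat Y$. One of these values, $w$, satisfies
$|\ell(w)|\ge2\delta$. Either $(Y,w)$ or $(-Y,-w)$ has the required property.
\end{proof}

\begin{lemma}\label{all}
A hull with non empty interior is the whole of $\R^m$.
\end{lemma}

\begin{proof}
Let $H\ne\R^m$ be a hull with non empty interior. There is an open Euclidean ball
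$B\subset H$ whose boundary touches $\partial H$ at a point $y_0$. Apply Lemma
\ref{escape} to the scalar product with the outer normal of $B$ at $y_0$. For
small $t>0$, the compact set $y_0+t(Y-w)$ lies in $B$. So does $y+t(Y-w)$ for all
$y$ near $y_0$. The hull of this set contains $y$, so $y\in H$ by \eqref{idem}.
Thus $y_0$ is interior to $H$, a contradiction.
\end{proof}

Next we find configurations whose hull has interior and which can be recognized
from their mutual distances alone. Choose vectors $y_1^*,\dots,y_N^*$ with
$\|y_i^*\|=1$ and $\|y_i^*-y_l^*\|\ge1/4$ for $i\ne l$, with $N$ as large as
possible. Let $y_0^*=0$. For $y=(y_0,\dots,y_N)$ put
\[
g(y)=\big(\|y_i-y_l\|^p\big)_{0\le i<l\le N},\qquad g^*=g(y^*).
\]

\begin{lemma}\label{good}
There is $\eps_0>0$ such that every $y$ in
\[
U=\{y:|g(y)-g^*|\le\eps_0\}
\]
satisfies $\|y_1-y_0\|\ge1/2$, and the hull of $\{y_0,\dots,y_N\}$ is $\R^m$.
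\end{lemma}

\begin{proof}
We may assume $y_0=0$. If $g(y)=g^*$, the maximality of $N$ shows that every unit
vector is within $1/4$ of one of $y_1,\dots,y_N$. By compactness, for small
$\eps_0$ every $y\in U$ is within $1/100$, point by point, of such a
configuration. So $\|y_1\|\ge1/2$. Moreover, if $\|w\|<1/100$ and
$r_i=\|y_i-w\|$, every unit vector is within $1/2$ of one of the vectors
$(y_i-w)/r_i$, $1\le i\le N$.

Choose functionals $\ell_i$ of norm one with $\ell_i(y_i-w)=r_i$. For every
$d\ne0$, some $\ell_i(d)$ is positive. So the origin is interior to the convex
hull of the $\ell_i$, and there are $t_i>0$ with $\sum_it_ir_i^{p-1}\ell_i=0$. For
$d\ne0$, the strict convexity of $|\cdot|^p$ on $\R$ gives
\[
\sum_it_i\|y_i-w-d\|^p\ge\sum_it_i|r_i-\ell_i(d)|^p
>\sum_it_i\big(r_i^p-pr_i^{p-1}\ell_i(d)\big)=\sum_it_ir_i^p .
\]
Thus $w$ is the only equilibrium value of a node linked to the inputs $y_i$ with
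coefficients $t_i$. The hull contains a ball, and Lemma \ref{all} applies.
\end{proof}

The set $U$ is invariant under translations, and $U\cap\{y_0=0\}$ is compact. Put
$U^\circ=\{y:|g(y)-g^*|<\eps_0\}$.

\begin{proposition}\label{amp}
There are $\delta_0>0$ and a switched network
\[
\cE(z)=\min_{\gamma\in\Gamma}\Big(c_\gamma+\sum_lt_l^\gamma\,
E_l(z_{\nu(l,1)},\dots,z_{\nu(l,k_l)})\Big),
\]
in which all the $E_l$ are block energies and all $t_l^\gamma>0$, with the
following property. Its inputs are $0,\dots,N$, and it has further distinct nodes
$0',\dots,N'$, called \emph{outputs}. If $z$ has input $y\in U$ and minimizes
$\cE$ for this input up to an error $\delta_0$, then
$z_{out}=(z_{0'},\dots,z_{N'})$ satisfies $\frac12z_{out}\in U^\circ$.
\end{proposition}

\begin{proof}
Let $\bar y\in U$ with $\bar y_0=0$. By Lemma \ref{good}, the points $2y_j^*$ lie
in the hull of $\{\bar y_0,\dots,\bar y_N\}$. Joining $N+1$ networks along their
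inputs, we obtain a network with inputs $0,\dots,N$ and $N+1$ marked nodes, whose
values $w=(w_0,\dots,w_N)$ satisfy
\begin{equation}\label{third}
|g(w/2)-g^*|<\eps_0/3
\end{equation}
at every equilibrium with input $\bar y$. By Lemma \ref{stab}(a), this remains
true for inputs near $\bar y$.

Finitely many such neighbourhoods cover $U\cap\{y_0=0\}$. Let $\cE'$ be the sum of
the corresponding networks, which share only their inputs, and let
$w^1,\dots,w^M$ be the groups of marked values. At every equilibrium of $\cE'$
with input in $U$, at least one group satisfies \eqref{third}. Also, the vector
\[
\mathbf g=\big(g(w^1/2),\dots,g(w^M/2)\big)
\]
lies in a fixed cube $[0,K]^d$.

We use a switch to select a good group. Let $\Gamma$ be a finite subset of the
cube, at distance less than $\eps_0/3$ from each point of the cube. For
$\gamma=(\gamma^1,\dots,\gamma^M)\in\Gamma$, choose an index $s(\gamma)$
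minimizing $|\gamma^s-g^*|$. Introduce new nodes $0',\dots,N'$ and put
\[
\cE''=\min_{\gamma\in\Gamma}\Big\{\frac{|\gamma|^2}2
+\sum_{i=1}^d(K-\gamma_i)\,\mathbf g_i
+\sum_{j=0}^N\|z_{j'}-w_j^{s(\gamma)}\|^p\Big\}.
\]
Each $\mathbf g_i$ is a positive multiple of a link. So $\cE''$ is a switched
network whose inputs are the marked nodes.

At an equilibrium of $\cE''$, with $\gamma$ optimal, we have
$z_{out}=w^{s(\gamma)}$, and $\gamma$ minimizes
$|\gamma|^2/2-\gamma\cdot\mathbf g$. Hence $\gamma$ is a point of $\Gamma$ nearest
to $\mathbf g$. If the marked values come from an equilibrium of $\cE'$ with
input in $U$, it follows that
\[
|g(z_{out}/2)-g^*|<\frac{\eps_0}3+\min_s|\gamma^s-g^*|<\eps_0 .
\]

By Lemma \ref{stab}(b) and compactness, for some small $\tau>0$ all equilibria of
$\cE'+\tau\cE''$ with input in $U$ satisfy $\frac12z_{out}\in U^\circ$. We list
all the terms that occur for some $\gamma$, giving a term coefficient zero where
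it does not occur. By Lemma \ref{stab}(a), the property persists when links are
replaced by blocks as in \eqref{link}, with $h$ large, and zero coefficients are
replaced by small positive ones. A last application of Lemma \ref{stab}(a) gives
$\delta_0$.
\end{proof}

\subsection{Construction of the weight}

Fix the switched network of Proposition \ref{amp}. Let $C_0,\dots,C_N$ be open
cones with vertex at the origin, over small spherical caps with disjoint closures.
Translate and shrink the blocks so that, with their electrodes, they lie in
disjoint closed balls contained in $\{0.3<|x|<0.45\}$. We adjust the coefficients
$t_l^\gamma$ so that $\cE$ is unchanged, and call the boxes $Q_l$.

To each node we assign its electrodes. To the input $j$ we also assign
$C_j\cap\{0.45<|x|<1\}$, and to the output $j'$ we also assign $C_j\cap B_{0.3}$.
We join the pieces assigned to one node by arcs in $\{1/4<|x|<1/2\}$ that avoid
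the closed boxes and the closures of the pieces of other nodes. Since $n\ge3$, the
arcs of different nodes can be taken disjoint. We cover the arcs by finitely many
very small balls, whose closures miss the closed boxes.

Each node $\nu$ thus receives a connected open set $K_\nu$, its \emph{conductor}.
The closures of different conductors meet at most at the origin. In
$\Sigma=\{1/2<|x|<1\}$ and in $B_{1/4}$, the conductors coincide with the cones.

Let $0<\rho<1/8$ and $A=\{\rho<|x|<1\}$. Each $K_\nu\cap A$ is a connected finite
union of Lipschitz domains, so it satisfies the Poincar\'e inequality. For
$0<\eps<1$, let $a_*=\eps^{-1}$ on the cones and $a_*=\eps$ elsewhere. For
$\gamma\in\Gamma$ define a weight on $A$ by
\[
a_\gamma=
\begin{cases}
\eps^{-1/2}a_*&\text{in }\{\rho<|x|<2\rho\},\\
\eps^{-1}&\text{in the rest of the conductors},\\
t_l^\gamma&\text{in the rest of }Q_l,\\
\eps&\text{elsewhere}.
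\end{cases}
\]
In particular $a_\gamma=a_*$ in $\Sigma$. For $u\in W^{1,p}(B_1,\R^m)$ put
\[
u_k(x)=2^{-k}u(\rho^kx),\qquad\theta=2^p\rho^{n-p},
\]
\[
\cF(u)=\min_{\gamma\in\Gamma}\Big(c_\gamma+\int_Aa_\gamma F(\nabla u)\,dx\Big),
\qquad\cT(u)=\sum_{k\ge0}\theta^k\cF(u_k).
\]
Since $p<n$, we can and do require $\theta\le1/2$. We say that $u$ is
\emph{$\cT$-minimal} if it minimizes $\cT$ for its boundary values. We have
$\cT(u)=\cF(u)+\theta\cT(u_1)$, and $\cF(u)$ depends only on the restriction of
$u$ to $A$. So if $u$ is $\cT$-minimal, then so is $u_1$.

For $1\le j\le N$ fix $\psi_j\in C^\infty(\overline{B_1})$, equal to one on $K_j$
and to zero on the other conductors and on $B_{1/4}$. These functions do not
depend on $\rho$ or $\eps$. Put
\[
\Psi_y=y_0+\sum_{j=1}^N(y_j-y_0)\psi_j .
\]
We say that $u$ is \emph{prepared} if its trace on $\partial B_1$ is that of
$\Psi_y+\varphi$, where
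\[
y\in U,\qquad\varphi\in W^{1,p}(B_1,\R^m),\qquad\varphi=0\text{ in }B_{1/2},
\qquad\int_\Sigma a_*|\nabla\varphi|^pdx\le\eps^{1/4}.
\]

\begin{lemma}\label{step}
There are $\rho,\eps,c_0>0$ such that, whenever $u$ is prepared and
$\cT$-minimal, $u_1$ is prepared and $\int_{B_1}|u|\,dx\ge c_0$.
\end{lemma}

\begin{proof}
Keep $\rho$ fixed; it is chosen in Step 1. Consider any sequence $\eps\to0$ and
prepared $\cT$-minimal maps $u^\eps$, with data $y^\eps$ and $\varphi^\eps$. It is
enough to prove that, along a subsequence, $u_1^\eps$ is prepared and
\begin{equation}\label{osc}
\inf_{b\in\R^m}\int_{B_1}|u^\eps-b|\,dx\ge c_0,
\end{equation}
with $c_0$ independent of the sequence. Both assertions are unaffected by adding
constants. So we may assume $y_0^\eps=0$ and $y^\eps\to y\in U$.

\emph{Step 1. Upper bound.} Let $\bar z$ be an equilibrium of $\cE$ with input
$y$. There is $v\in W^{1,p}(B_1,\R^m)$, independent of $\eps$, such that
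\begin{itemize}
\item $v=\bar z_\nu$ on $K_\nu\cap A$, and $v$ attains the block energy in each
$Q_l$;
\item $v=\Psi_y$ on $\partial B_1$, and $v(x)=\Psi_{\bar z_{out}}(x/\rho)$ in
$B_\rho$.
\end{itemize}
To construct it, start from a Lipschitz map $v^0$ with all these properties except
minimality in the boxes. In $Q_l$, the difference between a block minimizer and
$v^0$ vanishes on the electrodes. Extend this difference by even reflection across
the faces, and cut it off in a very thin neighbourhood of $\overline{Q_l}$. The
result vanishes on all conductors, and we add it to $v^0$.

The map $v_1=\frac12\Psi_{\bar z_{out}}$ is constant on each conductor and on
$B_{1/4}$. By \eqref{coer}, $\bar z$ is bounded uniformly in $y$. So
$\cT(v_1)\le C_*$, with $C_*$ independent of $y$, $\rho$ and $\eps$. We fix $\rho$
so small that $C_*\theta\le\delta_0$.

Compare $u^\eps$ with $v+\Psi_{y^\eps-y}+\varphi^\eps$. In $B_\rho$ this map equals
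$v$. On the conductors in $A$ its gradient is $\nabla\varphi^\eps$. In the boxes it
converges strongly to $v$. In the rest of $A$ the weight is at most $\eps^{1/2}$.
Using the bound on $\varphi^\eps$, we get
\begin{equation}\label{upper}
\limsup_{\eps\to0}\cF(u^\eps)\le\limsup_{\eps\to0}\cT(u^\eps)
\le\cE(\bar z)+\delta_0 .
\end{equation}

\emph{Step 2. Lower bound.} By \eqref{upper}, $\nabla u^\eps\to0$ in
$L^p(K_\nu\cap A)$, and $\nabla u^\eps$ is bounded in $L^p(Q_l)$. If $z_\nu^\eps$ is
the mean of $u^\eps$ on $K_\nu\cap A$, then $u^\eps-z_\nu^\eps\to0$ in
$W^{1,p}(K_\nu\cap A)$. Since $\varphi^\eps\to0$ in $W^{1,p}(C_j\cap\Sigma)$, the
traces on $C_j\cap\partial B_1$ show that $z_j^\eps\to y_j$ at the inputs. The
Poincar\'e inequality in the boxes and the chain condition show that $z^\eps$ is
bounded.

Along a subsequence $z^\eps\to z$, and $u^\eps$ converges weakly in each
$W^{1,p}(Q_l)$ to a map that takes the corresponding values $z_\nu$ on the
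electrodes. For small $\eps$ we have $a_\gamma\ge t_l^\gamma$ in all of $Q_l$. Lower
semicontinuity and \eqref{upper} give
\[
\cE(z)\le\liminf_{\eps\to0}\cF(u^\eps)\le\cE(\bar z)+\delta_0 .
\]
By Proposition \ref{amp}, $\frac12z_{out}\in U^\circ$.

\emph{Step 3. The new boundary values.} For $x\in\Sigma$ put
\[
u^*(x)=\tfrac12u^\eps\big(\rho x/|x|^2\big).
\]
This map has the same trace as $u_1^\eps$ on $\partial B_1$. The inversion
preserves the cones and maps $\Sigma$ onto $\{\rho<|x|<2\rho\}$, where the weight
is $\eps^{-1/2}a_*$. So \eqref{upper} gives
\[
\int_\Sigma a_*|\nabla u^*|^pdx\le C_\rho\,\eps^{1/2}.
\]
Let $\tilde y_j$ be the mean of $u^*$ on $C_j\cap\Sigma$. By Step 2,
$\tilde y\to\frac12z_{out}$, so $\tilde y\in U$ for small $\eps$. In particular
$\|\tilde y_1-\tilde y_0\|\ge1/2$, which gives \eqref{osc}.

Let $\tilde\varphi=(2|x|-1)_+\,(u^*-\Psi_{\tilde y})$, extended by zero to
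$B_{1/2}$. On $C_j\cap\Sigma$ we have $\Psi_{\tilde y}=\tilde y_j$. So
$u^*-\Psi_{\tilde y}$ has mean zero there. The Poincar\'e inequalities on
$C_j\cap\Sigma$ and on $\Sigma$ give
\begin{align*}
\eps^{-1}\int_{C_j\cap\Sigma}|\nabla\tilde\varphi|^pdx
&\le C\eps^{-1}\int_{C_j\cap\Sigma}|\nabla u^*|^pdx,\\
\eps\int_\Sigma|\nabla\tilde\varphi|^pdx
&\le C\eps\int_\Sigma|\nabla u^*|^pdx+C\eps .
\end{align*}
Hence $\int_\Sigma a_*|\nabla\tilde\varphi|^pdx\le C_\rho\eps^{1/2}\le\eps^{1/4}$
for small $\eps$. Since $u_1^\eps$ has the trace of
$\Psi_{\tilde y}+\tilde\varphi$, it is prepared.
\end{proof}

\subsection{End of the proof}

We argue by induction on $m$. For $m=1$ every basis is monotone, and there is
nothing to prove.

Suppose first that some hyperplane $V$ is invariant, and let $P$ be given by
Proposition \ref{proj}. The restriction of $F$ to matrices with columns in $V$
satisfies H.1.1. It has no monotone basis: otherwise, adding a non zero vector of
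$\ker P$ as last element, we would obtain one for $F$. The inductive hypothesis
gives a weight $a$ and a singular $V$-valued minimizer $u$. If $v$ is an
$\R^m$-valued competitor, then $Pv$ is a $V$-valued one. So
\[
\int_{B_1}aF(\nabla u)\,dx\le\int_{B_1}aF(P\nabla v)\,dx
\le\int_{B_1}aF(\nabla v)\,dx,
\]
and the theorem holds for $F$.

Suppose now that no hyperplane is invariant. Fix $\rho$ and $\eps$ as in Lemma
\ref{step}. To a sequence $\boldsymbol\gamma=(\gamma_k)_{k\ge0}$ in $\Gamma$ we
associate the weight
\[
a_{\boldsymbol\gamma}(x)=a_{\gamma_k}(\rho^{-k}x)
\qquad\text{for }\rho^{k+1}<|x|<\rho^k .
\]
All these weights take their values in one finite set of positive numbers. A
change of variables gives
\begin{equation}\label{joint}
\cT(v)=\min_{\boldsymbol\gamma}\Big(\sum_{k\ge0}\theta^kc_{\gamma_k}
+\int_{B_1}a_{\boldsymbol\gamma}F(\nabla v)\,dx\Big).
\end{equation}
So $\cT$ is finite and coercive on $\Psi_{y^*}+W_0^{1,p}(B_1,\R^m)$. It is also
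sequentially weakly lower semicontinuous, because $\cF$ is the minimum of finitely
many non negative functionals with this property.

Let $u$ be a minimizer of $\cT$ in this class. Let $\boldsymbol\gamma$ attain the
minimum in \eqref{joint} for $u$, and put $a=a_{\boldsymbol\gamma}$ and
$\bar c=\sum_k\theta^kc_{\gamma_k}$. For every $v$ with the same boundary values,
\[
\bar c+\int_{B_1}aF(\nabla u)\,dx=\cT(u)\le\cT(v)
\le\bar c+\int_{B_1}aF(\nabla v)\,dx .
\]
Thus $u$ is a minimizer for the single weight $a$.

The map $u$ is prepared, with $y=y^*$ and $\varphi=0$. By Lemma \ref{step}, every
$u_k$ is prepared and $\cT$-minimal, and $\int_{B_1}|u_k|\,dx\ge c_0$. Choose $q$
with $2^q\rho^n=1$. Then
\[
\int_{B_{\rho^k}}|u|^qdx=\int_{B_1}|u_k|^qdx\ge c_0^q\,|B_1|^{1-q}
\qquad\text{for every }k .
\]
So $|u|^q$ is not integrable in any neighbourhood of the origin. \qed

\section{Proof of Theorem \ref{main}}\label{last}

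Assume (i), and use the coordinates of a monotone basis. This linear change
preserves H.1.1, H.1.2 and H.1.3. By \eqref{lip}, $f(x,\xi)=a(x)F(\xi)$ satisfies
H.2.1. With $P_0=0$, the matrices $P_{j-1}\xi$ and $P_j\xi$ differ in one row only.
So, for $0\le t\le1$,
\[
F\big((1-t)P_{j-1}\xi+tP_j\xi\big)\le(1-t)F(P_{j-1}\xi)+tF(P_j\xi)\le F(\xi).
\]
This is H.2.2, and Theorem \ref{integr} gives (ii). Clearly (ii) implies (iii), and
(iii) implies (i) by Theorem \ref{sing}. Under H.1.3, $f$ also satisfies H.2.3, so
(i) implies (iv) by Theorem \ref{holder}. Finally (iv) implies (v), and (v) implies
(iii). \qed

\begin{proof}[Proof of Corollary \ref{norms}]
The density $F_X$ is convex and satisfies H.1.1. Under the additional assumptions
it satisfies H.1.3. If a linear map $P$ has norm at most one, then
$F_X(P\xi)\le F_X(\xi)$ for all $\xi$. The converse follows by taking
$\xi=y\otimes\zeta$. So $X$ and $F_X$ have the same monotone bases.
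\end{proof}

It remains to check the examples. All three are polyconvex, hence satisfy H.1.1.
In \eqref{ex1}, erasing a row leaves each minor unchanged or makes it zero, so the
standard basis is monotone.

The densities \eqref{ex2} and \eqref{ex3} are $C^1$. A monotone basis would give a
hyperplane $V$ and a vector $e\notin V$ such that
\begin{equation}\label{first}
DF(\eta)[e\otimes\zeta']=0
\end{equation}
for all $\zeta'\in\R^n$ and all $\eta$ with columns in $V$.

For \eqref{ex2}, take $\eta=v\otimes\zeta$ with $0\ne v\in V$. Then \eqref{first}
becomes
\[
\kappa|\zeta|^{p-2}\zeta\cdot\zeta'
+c\,|v\cdot\zeta|^{p-2}(v\cdot\zeta)(e\cdot\zeta')=0,
\]
where $\kappa$ depends only on $v$ and $e$. The choice $0\ne\zeta=\zeta'\perp v$
gives $\kappa=0$. The choice $\zeta=v$, $\zeta'=e$ then gives a contradiction.

For \eqref{ex3}, $S$ vanishes on matrices of rank one, so \eqref{first} gives
$e\perp V$. Let $\eta$ be the orthogonal projection onto $V$ and let $\zeta'=e$.
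Then $\eta$ is orthogonal to $e\otimes e$, while $S(\eta)>0$ and
$DS(\eta)[e\otimes e]=(n-1)|e|^2$. This contradicts \eqref{first}.

\end{document}
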